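# Minimax Rates for Cluster-Specific Regression of Transformed Functional Data with Nearly Coincident Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric transformation functional regression clusters non-Gaussian curves by their relationship with covariates, and existing theory gives the root-$n$ rate for its coefficients. We determine how far this rate can be improved in the following design. Each subject has a fixed number of uniformly distributed visits, uniform covariates are drawn afresh at each visit, and the clusters have distinct nonzero coefficients. The errors are Gaussian, with correlation $\rho^{|t-s|^\alpha}$ for a known $\alpha\in[1,2]$ and no measurement error. Up to a common scale, the minimax rate for the coefficients is $(n\log n)^{-1/2}$ when $\alpha=1$ and $n^{-(3\alpha-1)/(2\alpha+2)}$ when $\alpha>1$. In the latter case a known transformation would give $n^{-\alpha/2}$, so not knowing it costs a power of $n$, and the transformation itself has minimax $L^1$ rate $n^{-\alpha/(\alpha+1)}$ on central quantile ranges. At $\alpha=2$ the lower bounds are proved for two visits. The rates are attained by a rank-based procedure that also estimates the number of clusters. In contrast, when $\alpha>3/2$, the existing penalized likelihood at any bounded fit can be increased by adding a cluster, with probability tending to one.

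**Keywords:** Cluster analysis; Functional data; Minimax lower bound; Random visit times; Semiparametric transformation model

## 1 Introduction

Longitudinal outcomes such as prices and biomarkers are often skewed, and their dependence on covariates may differ between latent groups. Motivated by Chinese housing markets, Jiang et al. (2022) proposed the semiparametric transformation functional regression (STFR) model. In it, an unknown increasing transformation $H$ turns the responses into a mixture of Gaussian functional regressions. Their theorems give consistent selection of the number of clusters, consistency for $H$, and root-$n$ asymptotic normality for the coefficients. Their simulations suggest that little is lost by not knowing $H$. It is natural to ask whether the rate can be improved, and whether the loss is always small.

Root-$n$ may appear to be the best one can hope for. However, the third simulation of Jiang et al. (2022) combines uniform visit times, Ornstein–Uhlenbeck errors without measurement error, and a uniform covariate that changes from visit to visit. Suppose its values are independent. Two visits at distance $u$ then have almost the same error but unrelated covariates. With $H$ and the cluster known, they carry information of order $1/u$ about the slope, and this has infinite mean. Whether the information can be used is unclear, because the difference of two responses is informative only on the scale of $H$, which is usually estimated with error $n^{-1/2}$.

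The theory of transformation models has concentrated on the regular case. Horowitz (1996), Chen (2002) and Zhou et al. (2008) developed root-$n$ estimators, and Abrevaya (1999) treated panel data. Bickel and Ritov (1997) and Hoff et al. (2014) studied the information in ranks. For high-dimensional transformed mixtures, Zhang et al. (2026) obtained an excess clustering risk of the same order as with known transformations. Without a transformation, differencing neighbouring observations is classical (Yatchew, 1997), and the benefit of a covariate that varies on a finer scale than the error is familiar in spatial statistics (Paciorek, 2010). None of these results gives the attainable rates in the design above.

We find these rates for independent uniform visit times and covariates, distinct nonzero cluster coefficients, and error correlation $\rho^{|t-s|^\alpha}$ with $\alpha$ known. The coefficients are taken up to a common scale, so the rates apply to ratios such as the slope of one cluster over that of another.

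| Target | $\alpha=1$ | $1<\alpha<2$ | $\alpha=2$, two visits |
|---|---|---|---|
| Coefficients, $H$ known | $(n\log n)^{-1/2}$ | $n^{-\alpha/2}$ | $n^{-1}$ |
| Coefficients, $H$ unknown | $(n\log n)^{-1/2}$ | $n^{-(3\alpha-1)/(2\alpha+2)}$ | $n^{-5/6}$ |
| $H$, central $L^1$ loss | not treated | $n^{-\alpha/(\alpha+1)}$ | $n^{-2/3}$ |

To see where the exponents come from, consider the $N$ subjects with the closest visits. Their differenced errors have variance about $(N/n)^\alpha$. They can determine $H$ at about $N$ places, and between these places the ranks interpolate $H$ with variance $1/(nN)$. Balancing the two variances gives $N=n^{(\alpha-1)/(\alpha+1)}$, with errors $(nN)^{-1/2}$ for $H$ and $n^{-1/2}/N$ for the coefficients. Our lower bound makes this precise by revealing a random transformation piece by piece, so that it absorbs a change in the coefficients at the most informative subjects.

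Close visits can also harm an estimator. For $\alpha>3/2$ they magnify the error of the estimating equation for $H$ so much that an extra cluster outweighs the penalty of Jiang et al. (2022).

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material that follows the references.

## 2 Model and Estimation

### 2.1 Model and loss functions

Subject $i=1,\dots,n$ has an unobserved label $k_i\in\{1,\dots,K\}$ with $P(k_i=k)=\pi_k$, and is seen at times $t_{i1},\dots,t_{im}$. The STFR model is

$$H(Y_{ij})=g_{k_i}(t_{ij})+X_{ij}^\top\beta_{k_i}+\epsilon_i(t_{ij}),\tag{2.1}$$

where $X_{ij}\in\mathbb R^p$. The function $H$ belongs to the class $\mathcal H$ of continuous, strictly increasing maps from an interval onto $\mathbb R$. Given $k_i=k$, the process $\epsilon_i$ is centred Gaussian with

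$$\operatorname{cov}\{\epsilon_i(t),\epsilon_i(s)\}=\sigma_k^2\rho_k^{|t-s|^\alpha}.\tag{2.2}$$

Since (2.1) can be multiplied by a constant, we normalize $\beta=(\beta_1^\top,\dots,\beta_K^\top)^\top$ to have Euclidean norm $|\beta|=1$. Let $F$ and $G$ be the distribution functions of $Y_{ij}$ and $H(Y_{ij})$. With $Q=G^{-1}$ we have $H=Q\circ F$.

The loss $d(\hat\beta,\beta)$ is the Euclidean distance minimized over relabellings, and equals 2 if the number of clusters is wrong. Fix $a\in(0,1/2)$ and put $I_j=[a/(j+1),1-a/(j+1)]$ for $j=0,\dots,3$. The loss for $H$ is

$$d_a(\hat H,H)=\inf_{\mu\in\mathbb R}\int_{\{F\in I_0\}}|\hat H-H-\mu|\,dF.$$

Our estimators use only the visits $j=1,2$. Write $u_i=|t_{i1}-t_{i2}|$, $D_i=X_{i1}-X_{i2}$ and $\Delta_if=f(Y_{i1})-f(Y_{i2})$. Then

$$\Delta_iH=\beta_{k_i}^\top D_i+\zeta_i,\tag{2.3}$$

where $\zeta_i$ is the difference of $g_{k_i}+\epsilon_i$ between the two visits.

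Split the subjects into three groups $\mathcal S_0,\mathcal S_1,\mathcal S_2$ of nearly equal size. Let $\hat F_0$ and $\hat F_1$ be the empirical distribution functions of the $Y_{i1}$ in $\mathcal S_0$ and $\mathcal S_1$. The tuning parameters $\kappa,A,S,N$ are specified in Section 2.5. If a step below is undefined, its output may be chosen arbitrarily.

### 2.2 Preliminary estimation and the number of clusters

The *pilot subjects* are those $i\in\mathcal S_0$ with $u_i\le n^{\kappa-1}$ and $\hat F_0(Y_{i1}),\hat F_0(Y_{i2})\in I_3$. A candidate of order $L$ consists of a function $q$ on $I_3$ with $\|q\|_{C^S}\le A$ and $q'\ge1/A$, and vectors $b_1,\dots,b_L$ with $\sum_l|b_l|^2=1$. It is *feasible* if

$$\min_{l\le L}|\Delta_i(q\circ\hat F_0)-b_l^\top D_i|\le n^{\kappa-1/2}\quad\text{for every pilot subject }i.$$

Let $\hat K$ be the smallest feasible order. Let $(\tilde Q,\tilde\beta)$ be a measurable choice of feasible candidate of that order, and put $\tilde H=\tilde Q\circ\hat F_1$.

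### 2.3 Estimation of $\beta$

Let $\mathcal Y=\{y:\hat F_0(y)\in I_1\}$ and

$$\mathcal P_N=\{i\in\mathcal S_2: N/n<u_i\le2N/n,\ Y_{i1},Y_{i2}\in\mathcal Y\}.$$

Give $i\in\mathcal P_N$ the label $\hat k_i$ that minimizes $|\Delta_i(\tilde Q\circ\hat F_0)-\tilde\beta_k^\top D_i|$. Let $W_i\in\mathbb R^{\hat Kp}$ contain $D_i$ in block $\hat k_i$ and zeros elsewhere.

Cut $\mathcal Y$ wherever $\hat F_0$ crosses a multiple of $A/N$. Cut it also after every $A$th of the ordered responses $\{Y_{i1},Y_{i2}:i\in\mathcal P_N\}$. Let $\mathcal V$ be the space of functions that are affine in $\hat F_0$ on each piece, with no continuity requirement. Minimize

$$\sum_{i\in\mathcal P_N}\{\Delta_i(\tilde H-f)-W_i^\top(\tilde\beta+\gamma)\}^2\tag{2.4}$$

over $f\in\mathcal V$ and $\gamma\perp\tilde\beta$, and set $\hat\beta_N=\tilde\beta+\hat\gamma$.

### 2.4 Estimation of $H$ given $\beta$

Divide $I_1$ into $M=\lceil N\rceil$ equal intervals, and call their preimages under $\hat F_0$ *cells*. Among functions $f$ that take a constant value $f_l$ on cell $l$, let $\hat f$ minimize

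$$\sum_{i\in\mathcal P_N}\{\Delta_i(\tilde H-f)-W_i^\top\hat\beta_N\}^2+\sum_{l<M}(f_{l+1}-f_l)^2.\tag{2.5}$$

Set $\hat H=\tilde H-\hat f$ on $\mathcal Y$. The estimators $\hat K$, $\hat\beta_N$ and the fitted values $\hat H(Y_{ij})$ depend on the responses only through their ranks.

### 2.5 Selection of the tuning parameters

For $\alpha>1$, take $\kappa=(\alpha-1)/100$, $N=n^{(\alpha-1)/(\alpha+1)}$ and $\hat\beta=\hat\beta_N$. For $\alpha=1$, take $\kappa=1/100$ and let $\hat\beta$ be the average of $\hat\beta_N$ over the powers of two in $[n^{1/10},n^{1/5}]$. In both cases $S=\lceil(p+B+2)/\kappa\rceil$, with $B$ as in (A3) below. The integer $A$ is a sufficiently large constant depending only on $\alpha,p,B,a$.

## 3 Large sample properties

We use the following conditions.

**(A1)** The number of visits $m\ge2$ is fixed. The $t_{ij}$ are uniform on $[0,1]$ and the $X_{ij}$ are uniform on $[0,1]^p$. These variables and the pairs $(k_i,\epsilon_i)$ are all independent.

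**(A2)** The covariance is (2.2), with $\alpha\in[1,2]$ known.

**(A3)** For a known $B$, the parameter $\theta=(K,\pi,\beta,g,\sigma,\rho)$ lies in the set $\Theta$ defined by

- $K\le B$ and $\pi_k\ge1/B$;
- $\sigma_k$ and $-\log\rho_k$ lie in $[1/B,B]$;
- $g_k$ has supremum norm and Lipschitz constant at most $B$;
- $|\beta|=1$, $|\beta_k|\ge1/B$, and $|\beta_k-\beta_l|\ge1/B$ for $k\ne l$.

**(A4)** Either $\alpha<2$ or $m=2$. Moreover, $\Theta$ contains a point $\theta^0$ with $Kp\ge2$ at which the inequalities on $\beta$ are strict.

With $p=1$, $m=5$ and $\alpha=1$, Conditions (A1) and (A2) describe the third simulation of Jiang et al. (2022), its covariate values being read as independent draws. Condition (A4) is needed only for lower bounds. If $Kp=1$, the normalization leaves only a sign to estimate.

Define

$$r_n=\begin{cases}(n\log n)^{-1/2},&\alpha=1,\\ n^{-(3\alpha-1)/(2\alpha+2)},&1<\alpha\le2,\end{cases}\qquad \tau_n=n^{-\alpha/(\alpha+1)}.$$

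**Theorem 3.1.** *Under (A1)–(A3), uniformly over $\Theta\times\mathcal H$,*

$$P(\hat K=K)\to1\qquad\text{and}\qquad d(\hat\beta,\beta)=O_p(r_n).$$

*If $\alpha>1$, then also $d_a(\hat H,H)=O_p(\tau_n)$.*

The next theorem shows that these rates cannot be improved. For an integer $s\ge2$, let $\mathcal H_s$ consist of the functions $H$ on $\mathbb R$ with $\|H-\mathrm{id}\|_{C^s}\le1/2$.

**Theorem 3.2.** *Under (A1)–(A4), each of the following holds for some $c>0$ and all large $n$. The estimators may use the true labels and the true $K,\pi,g,\sigma,\rho$.*

*(i)* $\displaystyle\inf_{\check\beta}\sup_{\Theta\times\mathcal H_2}P\{d(\check\beta,\beta)\ge cr_n\}\ge c$.

*(ii) If $\alpha>1$, then* $\displaystyle\inf_{\check H}\sup_{\Theta\times\mathcal H_2}P\{d_a(\check H,H)\ge c\tau_n\}\ge c$.

*(iii) If $\alpha>1$ and $s>\alpha/(\alpha-1)$, then (i) holds with $\mathcal H_s$ in place of $\mathcal H_2$ and $n^{-\alpha(2s+1)/(4s+2\alpha)}$ in place of $r_n$.*

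**Theorem 3.3.** *Under (A1)–(A4), if $H$ is known, the minimax rate for $\beta$, in the sense of Theorems 3.1 and 3.2, is $(n\log n)^{-1/2}$ for $\alpha=1$ and $n^{-\alpha/2}$ for $\alpha>1$.*

The unknown transformation therefore multiplies the error by $n^{(\alpha-1)^2/(2\alpha+2)}$. Within this family, the loss is bounded only for Ornstein–Uhlenbeck errors. By Theorem 3.2(iii), no finite amount of smoothness of $H$ restores the rate $n^{-\alpha/2}$. Not knowing the clusters, on the other hand, does not change the rate.

We finally consider the two-stage procedure of Jiang et al. (2022), with the covariance family (2.2) correctly specified. Let $\hat F$ be the empirical distribution function of all $nm$ responses. Given $\check\theta$, their equation (2.14) defines $\check H$ by

$$\frac1{nm}\sum_{i,j,k}\check\pi_k\Phi\Big\{\frac{\check H(y)-\check g_k(t_{ij})-X_{ij}^\top\check\beta_k}{\check\sigma_k}\Big\}=\hat F(y).\tag{3.1}$$

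Given $\check H$, the parameter is to maximize

$$\ell_n(\theta;\check H)=\sum_i\log\sum_k\pi_kf_{ik}\{\check H(Y_i)\}-n\lambda_n\sum_k\log(1+\pi_k/\varepsilon_n),$$

where $f_{ik}$ is the normal density of subject $i$ in cluster $k$.

Fix $A_0>1$ and $v<1/2$. Call $(\check\theta,\check H)$ a *bounded fit* if it meets the following requirements.

- Equation (3.1) holds wherever $\hat F\in[1/4,3/4]$.
- The number of clusters, $|\check\beta_k|$ and $\|\check g_k\|_\infty$ are at most $A_0$.
- Both $\check\sigma_k$ and $-\log\check\rho_k$ lie in $[1/A_0,A_0]$.
- Each $\check g_k$ has Lipschitz constant at most $A_0n^v$.

Bounded splines with $O(n^v)$ quasi-uniform knots, as used by those authors, have Lipschitz constants of this order.

**Theorem 3.4.** *Assume (A1)–(A3), $\alpha>3/2$, $\sqrt n\lambda_n\to0$ and $\log(1/\varepsilon_n)=O(\log n)$, and fix $\delta>0$. With probability tending to one, for every bounded fit, $\ell_n(\cdot\,;\check H)$ can be increased from its value at $\check\theta$ by at least $n^{\alpha-1-\delta}$. The increase is obtained by adding one cluster of weight $n^{-1/2}$, which copies a fitted cluster and multiplies its variance by $1+\delta$.*

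Thus, if extra clusters are allowed, no bounded fit with the true number of clusters maximizes the criterion. The statement concerns global maximization, and does not describe the local maxima that an EM algorithm may reach.

## 4 Concluding remarks

Under (A1)–(A4), we have determined how much faster than root-$n$ the normalized STFR coefficients can be estimated, and how much of the gain is lost to the unknown transformation. The gain depends on the absence of measurement error. If the covariance matrices have eigenvalues bounded away from zero, the information is $O(n)$ and root-$n$ cannot be improved. The faster rates also make no claim about a common scale factor fixed through $g$ or $\sigma$.

Several questions remain. We have not determined the rate for $H$ at $\alpha=1$, the lower bounds for $\alpha=2$ and $m\ge3$, or whether Theorem 3.2(iii) is sharp. Our procedure is meant to establish attainability, and its preliminary step is a nonconvex search. A practical version, adaptation to $\alpha$, and limit distributions would all be useful.

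## Supplementary Material

Positive constants $c,C$ may change from line to line. They depend only on $\alpha,m,p,B,a$ and the quantities fixed in the statement being proved. "With high probability" (w.h.p.) means with probability tending to one, uniformly in the parameters. Put $Z_{ij}=H(Y_{ij})$ and $U_{ij}=F(Y_{ij})=G(Z_{ij})$. We use four elementary facts.

**(F1)** $G$ is a mixture of normal laws with bounded means and with variances bounded above and below. Its derivatives of each fixed order are therefore bounded. On a fixed compact subinterval of $(0,1)$, so are $Q$ and its derivatives, and $Q'\ge c$.

**(F2)** If $|b|\ge c$, then $b^\top X_{ij}$ has a bounded density. Hence, given the times, label and errors, $Z_{i1},\dots,Z_{im}$ are independent with bounded densities.

**(F3)** Given the times and label, $\zeta_i$ is normal, independent of the covariates, and has second moment at most $Cu_i^\alpha$.

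**(F4)** By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. $\|\hat F_j-F\|_\infty\le n^{-1/2}\log n$ for $j=0,1$.

### S.1 The preliminary estimator

**Lemma 1.** *W.h.p., $\hat K=K$ and, after relabelling, $|\tilde\beta-\beta|\le Cn^{2\kappa-1/2}$. Moreover, $e=\tilde Q-Q$ satisfies $|e'|+|e''|\le Cn^{3\kappa-1/2}$ on $I_2$.*

*Proof.* Put $\eta=n^{\kappa-1/2}$. By (F3), w.h.p. all subjects with $u_i\le n^{\kappa-1}$ have $|\zeta_i|\le n^{(\kappa-1)/2}\log n=o(\eta)$. By (2.3), (F1) and (F4), the true $(Q,\beta)$ is then feasible when $A$ is large. Thus $\hat K\le K$.

Take any feasible $(q,b)$ of order $L\le K$, and let $\phi=q\circ G$. We remove the labels by multiplying residuals, as in Vidal et al. (2005). Define

$$R_k(z,x)=\prod_{l\le L}\{\phi(z+\beta_k^\top x)-\phi(z)-b_l^\top x\}$$

on the box $\Omega=Q(I_2)\times[-c_0,c_0]^p$. Choose $c_0\le 1/2$ so small that $G(z+\beta_k^\top x)$ stays a fixed distance inside $I_3$. Then $\|R_k\|_{C^S}\le C$.

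Consider the points $(Z_{i2},D_i)$ with $i\in\mathcal S_0$, $k_i=k$ and $u_i\le n^{\kappa-1}$. W.h.p. there are at least $cn^\kappa$ of them, and their density is bounded below on $\Omega$. Put $h=n^{-\kappa/(p+B+2)}$. A union bound over a grid shows that w.h.p. every cube of side $h$ in $\Omega$ contains such a point. Each of these points in $\Omega$ comes from a pilot subject, so $|R_k|\le C\eta$ there.

We use a sampling inequality of the type in Wendland and Rieger (2005). If a subset $\mathcal X$ of a box meets every cube of side $h$ in it, then for $j<r$,

$$\|f\|_{C^j}\le Ch^{-j}\big(h^r\|f\|_{C^r}+\sup_{\mathcal X}|f|\big).\tag{S.1}$$

Indeed, on a subcube whose side is a large multiple of $h$, Markov's polynomial inequality bounds a polynomial of degree less than $r$ by twice its supremum on $\mathcal X$ in that subcube. Apply this to the Taylor polynomial of $f$, and use Markov's inequality again for its derivatives.

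Since $h^S\le1/n$ and $h^{-L}\le n^\kappa$, we obtain $\|R_k\|_{C^L}\le Cn^\kappa\eta$. The $L$th derivative of $R_k(z,\cdot)$ at zero in a unit direction $x$ is $L!\prod_l\{\phi'(z)\beta_k-b_l\}^\top x$. For any $L$ vectors $v_l$, a uniformly random unit $x$ has $|v_l^\top x|\ge c|v_l|$ for all $l$ with positive probability. Consequently,

$$\prod_{l\le L}|\phi'(z)\beta_k-b_l|\le Cn^\kappa\eta\qquad(z\in Q(I_2),\ k\le K).\tag{S.2}$$

Fix $z$. As $\phi'\ge c$, the $K$ points $\phi'(z)\beta_k$ are separated by a constant. By (S.2), each is within $o(1)$ of some $b_l$. Hence $L=K$, the matching is one-to-one, and the unmatched factors in (S.2) are bounded below. The matched factor is thus at most $Cn^\kappa\eta$.

Since $|\beta|=|b|=1$, it follows that $|\phi'(z)-1|\le Cn^\kappa\eta$, and then that $|b-\beta|\le Cn^\kappa\eta$ after relabelling. Applying (S.1) to $\phi'-1$ with $r=S-1$ gives $|\phi''|\le Cn^{2\kappa}\eta$. Finally, $q-Q=(\phi-\mathrm{id})\circ Q$. ∎

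### S.2 Proof of Theorem 3.1: the coefficients

Put $\omega_N=(N/n)^{\alpha/2}$. Every $N$ in Section 2.5 satisfies

$$n^{10\kappa}\le N\le n^{1/3},\qquad N\omega_N\le n^{-1/5},\qquad\omega_N^2\le n^{-1/2}/N.\tag{S.3}$$

Call $\{i\in\mathcal S_2:N/n<u_i\le2N/n\}$ the *band* of $N$. It has between $N/2$ and $N$ members, except with probability $O(1/N)$. We work on the events of Lemma 1 and (F4). All further exceptional probabilities in Steps 1–4 are bounded by negative powers of $n$, so they can be summed over the $O(\log n)$ disjoint bands.

**Step 1: labels.** For $i\in\mathcal P_N$, the residual at label $k$ is

$$(\beta_{k_i}-\beta_k)^\top D_i+O(n^{3\kappa-1/2}+|\zeta_i|).$$

By (F2) and (F3), the probability that some label in $\mathcal P_N$ is wrong is at most $CN(n^{3\kappa-1/2}+\omega_N)$. We may therefore assume $\hat k_i=k_i$.

**Step 2: decoupling.** For a subject in a band, write $k=k_i$, and let $\bar E_i$ be the average of $g_k+\epsilon_i$ over its two visits. Put

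$$X_{i1}^*=X_{i1}+\frac{\zeta_i\beta_k}{2|\beta_k|^2},\qquad X_{i2}^*=X_{i2}-\frac{\zeta_i\beta_k}{2|\beta_k|^2}.$$

Then $Z_{ij}=\bar E_i+\beta_k^\top X_{ij}^*$ for $j=1,2$.

Given the times, label and errors, $(X_{i1}^*,X_{i2}^*)$ is uniform on a unit cube shifted by $O(|\zeta_i|)$. Replace this conditional law by the uniform law on the unshifted cube, and recover $X_{ij}$ from the display. The change in total variation is at most $CN\omega_N$ per band. We use the modified law for the rest of the proof of Theorem 3.1.

Let $\mathcal F$ be generated by the data in $\mathcal S_0$, the gaps $u_i$ in $\mathcal S_2$, and all $(k_i,\bar E_i,X_{i1}^*,X_{i2}^*)$ in the bands. The sets $\mathcal P_N$, their responses and the spaces $\mathcal V$ are $\mathcal F$-measurable.

Exchanging the two visit times fixes $(u_i,\bar E_i)$ and reverses the sign of $\zeta_i$. Also, $\zeta_i$ and $\bar E_i$ are independent given the times and label, because the two errors are jointly normal with equal variances. Hence, given $\mathcal F$, the $\zeta_i$ are independent and centred, with variances at most $C\omega_N^2$.

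Define $D_i^*$ and $W_i^*$ from $X^*$ and the true labels. They are $\mathcal F$-measurable, and $|W_i-W_i^*|\le C|\zeta_i|$.

**Step 3: a linear model.** Let $\Gamma$ be the empirical distribution function of the $U_{i1}$, $i\in\mathcal S_1$. Put $\mathbb B(u)=Q'(u)\{\Gamma(u)-u\}$, which is independent of $\mathcal F$. Lemma 1, (F4) and Taylor's formula give

$$\tilde H(y)-H(y)=e\{\hat F_0(y)\}+\mathbb B\{F(y)\}+O(n^{4\kappa-1}),\qquad y\in\mathcal Y.\tag{S.4}$$

In each piece $J$ of Section 2.3, choose an $\mathcal F$-measurable point $y_J$. On $J$, let $f^0$ be the tangent line of $e$ at $\hat F_0(y_J)$, evaluated at $\hat F_0(y)$, plus the constant $\mathbb B\{F(y_J)\}$. Then $f^0\in\mathcal V$, and the tangent error is $O(n^{3\kappa-1/2}N^{-2})$.

Let $\gamma^0$ be the projection of $\beta$ on $\tilde\beta^\perp$. Then $|\beta-\tilde\beta-\gamma^0|=|\beta-\tilde\beta|^2/2=O(n^{4\kappa-1})$. By (S.3),

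$$\Delta_i(\tilde H-f^0)-W_i^\top(\tilde\beta+\gamma^0)=\zeta_i+\nu_i+O(n^{-1/2}/N).\tag{S.5}$$

Here $\nu_i$ is $\Delta_i$ applied to the function equal to $\mathbb B\{F(y)\}-\mathbb B\{F(y_J)\}$ on each $J$.

We claim that

$$E(\nu\nu^\top\mid\mathcal F)\preceq C(nN)^{-1}I.\tag{S.6}$$

For a fixed vector $w$, we can write $w^\top\nu=\int\chi\,d(\Gamma-\mathrm{id})$. The function $\chi$ is a sum over $i\in\mathcal P_N$ and $j=1,2$ of terms

$$\pm w_i\big[Q'(U_{ij})1\{x\le U_{ij}\}-Q'\{F(y_J)\}1\{x\le F(y_J)\}\big],\qquad Y_{ij}\in J.$$

The intervals $F(J)$ are disjoint and have length at most $C/N$. Each term is therefore at most $C|w_i|[1\{x\in F(J)\}+1/N]$ in absolute value. Each piece contains at most $A$ responses, so Cauchy–Schwarz gives $\int_0^1\chi^2\le C|w|^2/N$. This proves (S.6).

**Step 4: the design matrix.** Let $\Pi$ be the orthogonal projection onto the complement of $\{(\Delta_if)_{i\in\mathcal P_N}:f\in\mathcal V\}$. There are at most $3N/A+2$ pieces, so $\operatorname{tr}(I-\Pi)\le7N/A$. Let $\mathbf W$ and $\mathbf W^*$ have rows $W_i^\top$ and $W_i^{*\top}$, and regard them as maps on $\tilde\beta^\perp$. We show that the smallest singular value of $\Pi\mathbf W^*$ is at least $c\sqrt N$. The constants in this step do not depend on $A$.

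Given $u_i$, the joint density of $(k_i,D_i^*,Z_{i2})$ is bounded above. It is bounded below when $|D_i^*|\le1/2$ and $Z_{i2}\in Q(I_2)$. Fix a small $c_1\le1/(8B)$. For $|z|\le2c_1$, the hyperplane $\{x:\beta_k^\top x=z\}$ contains the disc of radius $1/4$ centred at $z\beta_k/|\beta_k|^2$. This disc lies in $\{|x|\le1/2\}$, and is a single point when $p=1$.

Two consequences follow on the region $Z_{i2}\in Q(I_2)$, $|Z_{i1}-Z_{i2}|\le2c_1$.

(a) The density of $(Z_{i1},Z_{i2})$ is bounded below.

(b) Given $(u_i,Z_{i1},Z_{i2})$, the law of $(k_i,D_i^*)$ dominates a constant multiple of the uniform law on each of the $K$ discs with $z=Z_{i1}-Z_{i2}$.

Call $i$ *useful* if $U_{i1},U_{i2}\in I_0$ and $c_1\le z\le2c_1$. By (a), $\mathcal P_N$ has at least $cN$ useful members, except with probability $O(1/N)$.

For a unit vector $\gamma\perp\tilde\beta$, write $\gamma_k=\lambda_k\beta_k+\gamma_k^\perp$ with $\gamma_k^\perp\perp\beta_k$. For useful $i$, (b) gives

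$$\begin{aligned}\operatorname{var}(\gamma^\top W_i^*\mid u_i,Z_{i1},Z_{i2})&\ge c\min_\mu\sum_k\{(\lambda_kz-\mu)^2+|\gamma_k^\perp|^2\}\\&\ge c\min_\lambda|\gamma-\lambda\beta|^2\ge c,\end{aligned}$$

where the last step uses $|\tilde\beta-\beta|\to0$.

Condition on $\mathcal S_0$, the gaps and the responses in the band. Then $\Pi$ is fixed, and the $W_i^*$ are independent and bounded. For $A$ large,

$$E|\Pi\mathbf W^*\gamma|^2\ge c\sum_{i\text{ useful}}\Pi_{ii}\ge c(cN-7N/A)\ge cN.$$

Each entry of $\mathbf W^{*\top}\Pi\mathbf W^*$ has conditional variance $O(N)$, because $\Pi$ is a projection of size at most $N$. Chebyshev's inequality proves the claim, except with probability $O(1/N)$.

**Step 5: conclusion.** Let $r$ be the vector on the right of (S.5). Least squares gives $\hat\gamma-\gamma^0=(\Pi\mathbf W)^+r$, where $+$ denotes the pseudoinverse. Put $L_N=(\Pi\mathbf W^*)^+$ when the bound of Step 4 holds, and $L_N=0$ otherwise. This matrix is $\mathcal F$-measurable and has norm at most $CN^{-1/2}$.

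For matrices of full column rank, $\|T_1^+-T_2^+\|\le C\|T_1^+\|\|T_2^+\|\|T_1-T_2\|$ (Wedin, 1973). W.h.p. $|\zeta|\le1$ in every band, so

$$\hat\beta_N-\beta=L_N\zeta+L_N\nu+O\big(n^{-1/2}/N+|\zeta||r|/N\big).$$

By (S.6), $L_N\nu$ has conditional second moment $O(1/(nN^2))$. On the events above, $|\zeta||r|/N$ has expectation at most $C\omega_N\{\omega_N+(nN)^{-1/2}\}$, which is $O(n^{-1/2}/N)$ by (S.3). Finally, $L_N\zeta$ is conditionally centred with second moment at most $C\omega_N^2/N$.

For $\alpha>1$, we have $\omega_N^2/N=1/(nN^2)=r_n^2$, which gives the result. For $\alpha=1$, the terms $L_N\zeta$ from different bands are conditionally independent, each with second moment $O(1/n)$. Their average has second moment $O(1/(n\log n))$, and the average of the remaining terms is $O_p(n^{-3/5})$. ∎

### S.3 Proof of Theorem 3.1: the transformation

Let $\alpha>1$, so that $\tau_n=(nN)^{-1/2}=\omega_N$. Form a multigraph on the $M$ cells. Join consecutive cells, and for each $i\in\mathcal P_N$ join the cells of $Y_{i1}$ and $Y_{i2}$. Let $\mathcal E(f)$ be the sum of squared differences of $f$ over all edges.

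**Lemma 2.** *There is a random variable $\Lambda=O_p(1)$ such that, w.h.p., every $f\in\mathbb R^M$ satisfies*

$$\min_\mu M^{-1}\sum_l|f_l-\mu|\le\Lambda\{\mathcal E(f)/M\}^{1/2}.$$

*Proof.* We first show that, for a small constant $\delta$, w.h.p. every set $T$ of $s\le M/2$ cells has at least

$$j_s=\delta s/\log(\mathrm eM/s)$$

boundary edges. Krivelevich et al. (2015, Theorem 2) proved such a bound for uniformly added edges, and we adapt their argument.

Condition on $\mathcal S_0$ and the gaps. By (F4), each cell has $F$-mass of exact order $1/M$. By (a) in Step 4, each subject in the band joins cells $l,l'$ with probability at least $c/M^2$ whenever $|l-l'|\le c_2M$.

Divide the cells into consecutive segments with lengths between $c_2M/4$ and $c_2M/2$. If $T$ fills at most half of every segment, count pairs within segments. Otherwise there are two adjacent segments, one more than half filled and one at most half filled, and we count pairs between them. In either case, at least $cMs$ pairs in $T\times T^c$ are within distance $c_2M$. By Chernoff's bound, the probability that fewer than $c_3s$ subjects cross the boundary of $T$ is at most $\exp(-c_3s)$.

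It suffices to consider sets whose boundary contains at most $j_s$ of the edges between consecutive cells. Such sets exist only if $j_s\ge1$, which forces $s\ge\frac12\log M$. Their number is at most

$$2(\mathrm eM/j_s)^{j_s}\le2\exp[\delta s\{2+\log(1/\delta)\}].$$

For small $\delta$, the union bound over $T$ and $s$ tends to zero.

Now subtract a median from $f$, and let $T_t=\{l:f_l>t\}$ for $t\ge0$. Let $R(l)$ be the rank of $f_l$ in decreasing order. If an edge with upper endpoint $l$ leaves $T_t$, then $|T_t|\ge R(l)$. Therefore

$$\sum_lf_l^+=\int_0^\infty|T_t|\,dt\le\delta^{-1}\sum_{\text{edges }(l,l'):\,f_l>f_{l'}}(f_l-f_{l'})\log\frac{\mathrm eM}{R(l)}.$$

Since $\sum_{r\le M}\log^4(\mathrm eM/r)\le CM$, two applications of Cauchy–Schwarz bound this by

$$C\,\mathcal E(f)^{1/2}\Big\{M\sum_l\deg(l)^2\Big\}^{1/4}.$$

The negative part is treated in the same way. Each subject meets a given cell with probability at most $C/M$, so $E\deg(l)^2\le C$. The lemma follows. ∎

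Let $v_l$ be the midpoint of the $l$th subinterval of $I_1$, and put $f_l^1=e(v_l)+\mathbb B(v_l)$. For $y$ in cell $l$, we have $|F(y)-v_l|\le C/N$. By (S.3) and (S.4),

$$\tilde H(y)-H(y)-f_l^1=\mathbb B\{F(y)\}-\mathbb B(v_l)+O(\tau_n).$$

Also, $E\{\mathbb B(u)-\mathbb B(u')\}^2\le C|u-u'|/n$ on $I_2$. Hence $\int_{\mathcal Y}|\tilde H-H-f^1|\,dF=O_p(\tau_n)$.

The same bounds, together with $|\zeta|^2=O_p(N\tau_n^2)$ and $|\hat\beta-\beta|=O_p(\tau_n)$, show that (2.5) is $O_p(N\tau_n^2)$ at $f^1$. Since $\hat f$ minimizes (2.5), the triangle inequality gives $\mathcal E(\hat f-f^1)=O_p(N\tau_n^2)$. Lemma 2 and $\{F\in I_0\}\subset\mathcal Y$ now yield $d_a(\hat H,H)=O_p(\tau_n)$. ∎

### S.4 Proof of Theorem 3.2

**Step 1: precision matrices.** Let $\Sigma_i$ be the error covariance matrix of subject $i$, and let $d_i$ be the smallest distance between its visits. We claim that $\|\Sigma_i^{-1}\|\le Cd_i^{-\alpha}$. For $m=2$ this follows from the eigenvalues $\sigma_k^2(1\pm\rho_k^{d_i^\alpha})$.

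For $\alpha<2$, the spectral density of (2.2) is a multiple of a symmetric $\alpha$-stable density, and so is at least $c(1+|x|)^{-1-\alpha}$. Ingham's (1936) inequality states that, for points $t_j$ at least $d$ apart,

$$\int_{|x|\le2\pi/d}\Big|\sum_jz_j\mathrm e^{\mathrm ixt_j}\Big|^2dx\ge c|z|^2/d.$$

Together these give $z^\top\Sigma_iz\ge cd_i^\alpha|z|^2$.

Number the subjects in increasing order of $d_i$. Uniform order statistics satisfy $U_{(i)}\ge i/(4n)$ for all $i$ with probability $3/4$ (Daniels, 1945). The smallest distance of a single subject is at most $x$ with probability at most $m^2x$. Hence, with probability at least $3/4$,

$$\|\Sigma_i^{-1}\|\le Cw_i\quad\text{for all }i,\qquad w_i=(n/i)^\alpha.\tag{S.7}$$

We reveal the labels, condition on the times and labels, and assume (S.7).

We use the standard two-point and Assouad reductions (Tsybakov, 2009, Chapter 2), together with the following bound. If $\sqrt{p_\vartheta}$ is absolutely continuous in $\vartheta\in[0,\delta]$ and the Fisher information is at most $\mathcal I$, then Minkowski's inequality gives

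$$\mathrm{TV}(p_0,p_\delta)\le\|\sqrt{p_0}-\sqrt{p_\delta}\|_2\le\delta\sqrt{\mathcal I}/2.\tag{S.8}$$

Keep all parameters other than $\beta$ and $H$ at $\theta^0$. By (A4), for each small $\delta$ there is a unit vector $b$ such that $\beta^0+\delta b$ is admissible and at distance $\delta$ from $\beta^0$. Consider the path $\beta^0+\vartheta b$, whose intermediate points need not be normalized. Put $x_{ij}=X_{ij}^\top b_{k_i}$, so that $|x_{ij}|\le\sqrt p$.

An information bound $\mathcal I$ along this path gives a minimax lower bound of order $\mathcal I^{-1/2}$. Indeed, take $\delta=\frac23\mathcal I^{-1/2}$ in (S.8). Every estimator then errs by at least $\delta/2$ at one endpoint, with unconditional probability at least $1/4$.

For fixed $H$, the information is

$$\sum_iE(x_i^\top\Sigma_i^{-1}x_i)\le C\sum_iw_i\le\begin{cases}Cn\log n,&\alpha=1,\\Cn^\alpha,&\alpha>1.\end{cases}\tag{S.9}$$

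This proves (i) for $\alpha=1$. From now on $\alpha>1$.

**Step 2: a random transformation.** For (i), put $s=2$ and $\bar s=\alpha/(\alpha-1)\ge2$. For (iii), put $\bar s=s$. Set

$$M=\lceil n^{\alpha/(2\bar s+\alpha)}\rceil,\qquad\tau=c_0M^{-\bar s}.$$

Let $\psi\ge0$ be infinitely differentiable and supported on $[-1,1]$, with $\sum_{l\in\mathbb Z}\psi(y-l)=1$. Write $\psi_l(y)=\psi(My-l)$ and

$$H_\xi(y)=y+\tau\sum_{l\in\mathbb Z}\xi_l\psi_l(y).$$

The $\xi_l$ are independent with density $\varpi(x)=\cos^2(\pi x/2)$ on $[-1,1]$, which has finite Fisher information. For small $c_0$, every $H_\xi$ belongs to $\mathcal H_s$. We use this prior at every $\vartheta$.

Both $H_\xi(y)$ and $H_\xi'(y)$ involve only the indices in the *block* $J(y)=\{\lfloor My\rfloor,\lfloor My\rfloor+1\}$.

**Step 3: revealing the transformation.** Process the subjects in order. Let $L_i$ be the set of *new* indices at subject $i$: those in $\bigcup_jJ(Y_{ij})$ that belong to no block of an earlier subject. To each $l\in L_i$ we assign a number $v_l$ with $|v_l|\le C$. It depends only on the data of subjects $1,\dots,i$, by a rule given in Step 4. We then reveal

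$$\xi_l^*=\xi_l-\vartheta v_l/\tau,\qquad l\in L_i.$$

The original data are a function of this enlarged observation, so it suffices to bound the information in the latter.

Put $h=\sum_lv_l\psi_l$. At the observed responses, $H_\xi$ agrees with $H_{\xi^*}+\vartheta h$, and so do their derivatives. The likelihood of earlier subjects involves only indices already revealed. Given the past, the unrevealed $\xi_l$ are therefore still independent with density $\varpi$. The conditional density of $(X_i,Y_i,\xi^*_{L_i})$ is thus

$$\varphi_{\Sigma_i}\{(H_{\xi^*}+\vartheta h)(Y_i)-\mu_i^0-\vartheta x_i\}\prod_j(H_{\xi^*}+\vartheta h)'(Y_{ij})\prod_{l\in L_i}\varpi(\xi_l^*+\vartheta v_l/\tau).$$

Here $\varphi_\Sigma$ is the centred normal density and $\mu_i^0$ is the mean vector under $\theta^0$. The score is

$$T_i=\{x_i-h(Y_i)\}^\top\Sigma_i^{-1}\epsilon_i+\sum_j\frac{h'(Y_{ij})}{H_\xi'(Y_{ij})}+\frac1\tau\sum_{l\in L_i}v_l\frac{\varpi'}{\varpi}(\xi_l),\tag{S.10}$$

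where $\epsilon_i$ now denotes the vector of errors at the visits.

For almost every past, the conditional density integrates to one in a neighbourhood of $\vartheta$. It can be differentiated under the integral, because $\varpi$ is $C^1$ with compact support and $h,h',H_\xi-\mathrm{id}$ are bounded. Hence the $T_i$ are martingale differences, and the total information is $\sum_iET_i^2$. Since $\sqrt\varpi$ is Lipschitz, (S.8) applies.

**Step 4: absorbing the most informative subjects.** Suppose first that $\alpha<2$. If $i\le M$ and the $m$ blocks of subject $i$ are disjoint and entirely new, set $v_l=x_{ij}$ for $l\in J(Y_{ij})$. Then $h(Y_i)=x_i$, and the first term of (S.10) vanishes. In all other cases, set $v_l=0$ on $L_i$.

At most $2m(i-1)$ indices have been used before subject $i$. By (F2), given the past, $\xi$ and $\epsilon_i$, the rule fails for $i\le M$ with probability at most $Ci/M$. Also, $E|\Sigma_i^{-1}\epsilon_i|^2\le Cw_i$. The first terms of (S.10) therefore contribute at most

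$$C\sum_iw_i\min(1,i/M)\le Cn^\alpha M^{1-\alpha}.\tag{S.11}$$

For $\alpha=2$ and $m=2$, we extend the rule to avoid a logarithm. It is now enough to make the two coordinates of $x_i-h(Y_i)$ equal. Indeed, $(1,1)^\top$ is an eigenvector of $\Sigma_i$ with eigenvalue bounded below, so the first term of (S.10) is then $O(|\epsilon_i|)$.

Suppose that $i\le M$, the two blocks are disjoint, and exactly one of them is entirely new, say $J(Y_{i1})$. Suppose also that the other block contains no *marked* index, no index being marked initially. Assign zero to any new index of $J(Y_{i2})$. Then set

$$v_l=x_{i1}-x_{i2}+h(Y_{i2}),\qquad l\in J(Y_{i1}),$$

and mark these two indices. Unmarked indices have $|v_l|\le\sqrt p$, and marked ones have $|v_l|\le3\sqrt p$.

A subject $i'\le M$ creates marks with probability at most $Ci'/M$. The expected number of marked indices before subject $i$ is thus at most $Ci^2/M$. For $i\le M$, the extended rule fails only if the blocks meet each other, both meet old indices, or one meets a marked index. By (F2), this has conditional probability at most $C(1/M+i^2/M^2)$ given $\epsilon_i$. The first terms of (S.10) now contribute at most

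$$Cn+C\sum_{i\le M}\frac{n^2}{i^2}\Big(\frac1M+\frac{i^2}{M^2}\Big)+C\sum_{i>M}\frac{n^2}{i^2}\le\frac{Cn^2}M,$$

which is the bound in (S.11).

In both cases, the second term of (S.10) is $O(M)$. The third has second moment $O(\tau^{-2})$ and vanishes for $i>M$. Therefore

$$\mathcal I\le C\big(n^\alpha M^{1-\alpha}+nM^2+M\tau^{-2}\big)\le CM^{2\bar s+1},$$

where $n\le M^{2\bar s-1}$ because $\bar s\ge\alpha/(\alpha-1)$. The resulting lower bound has order

$$M^{-\bar s-1/2}\asymp n^{-\alpha(2\bar s+1)/(4\bar s+2\alpha)}.$$

This equals $r_n$ when $\bar s=\alpha/(\alpha-1)$, and proves (i) and (iii).

**Step 5: proof of (ii).** Fix $\theta=\theta^0$, and take $M=\lceil n^{(\alpha-1)/(\alpha+1)}\rceil$ and $\tau=c_0(nM)^{-1/2}$. Divide $Q(I_0)$ into $M$ equal intervals. Let $\chi_l$ be a smooth bump of height one supported inside the $l$th interval, obtained by rescaling one fixed bump. For $\omega\in\{0,1\}^M$, put

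$$H_\omega=\mathrm{id}+\tau\sum_l\omega_l\chi_l.$$

Since $\tau M^2\le Cc_0$, these functions lie in $\mathcal H_2$ for small $c_0$. Each maps every one of the $M$ intervals onto itself. Hence $\{F\in I_0\}=Q(I_0)$, and $dF\ge c\,dy$ there. As the bump is not constant,

$$\inf_\mu\int_{Q(I_0)}|H_\omega-H_{\omega'}-\mu|\,dy\ge\frac{c\tau}M\sum_l|\omega_l-\omega_l'|.\tag{S.12}$$

Let $\omega,\omega'$ differ only at $l$. When generated from the same latent variables, the data of subject $i$ agree unless some $Z_{ij}$ lies in interval $l$. Their squared Hellinger distance is thus at most $C/M$.

Along the segment between the two transformations, the score is

$$-\chi_l(Y_i)^\top\Sigma_i^{-1}\epsilon_i+\sum_j\chi_l'(Y_{ij})/H'(Y_{ij}).$$

By (F2), its second moment is at most $C(w_i+M^2)/M$. Combining the two bounds with (S.8), the squared Hellinger distance for the whole sample is at most

$$C\sum_i\{\tau^2M+M^{-1}\min(1,\tau^2w_i)\}\le C(n\tau^2M+n\tau^{2/\alpha}/M)\le C(c_0^2+c_0^{2/\alpha}).$$

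For small $c_0$, neighbouring laws are within $1/3$ in total variation. By Assouad's lemma, under the uniform prior every estimator of $\omega$ makes at least $M/3$ errors in expectation. It therefore makes at least $M/6$ errors with probability at least $1/6$. Apply this to the $H_\omega$ nearest to $\check H$ in the seminorm of (S.12). Since $\tau\asymp\tau_n$, (ii) follows. ∎

### S.5 Proof of Theorem 3.3

The lower bounds follow from (S.9), and the upper bound for $\alpha=1$ from Theorem 3.1.

For $\alpha>1$, take the $\lceil\log n\rceil$ subjects of $\mathcal S_2$ with the smallest $u_i$. Label them by minimizing $|\Delta_iH-\tilde\beta_k^\top D_i|$. As in Step 1 of Section S.2, w.h.p. all these labels are correct. W.h.p. each cluster also occurs at least $p$ times.

For cluster $k$, solve $\Delta_iH=b^\top D_i$ using its $p$ smallest gaps. These gaps are $O_p(1/n)$, so their $\zeta_i$ are $O_p(n^{-\alpha/2})$. The matrix of their $D_i$ has a fixed law and is almost surely invertible. Hence $b-\beta_k=O_p(n^{-\alpha/2})$. ∎

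### S.6 Proof of Theorem 3.4

In this proof, choose $\kappa>0$ with $6\kappa<\min(\delta,\alpha-3/2,1-2v)$. Put $\eta=n^{-1/2-2\kappa}$ and $h=n^{-3\kappa}$. Let $\mathcal T$ consist of the subjects with $u_i\le n^{\kappa-1}$ and $U_{i1},U_{i2}\in[1/3,2/3]$.

W.h.p., $|\mathcal T|\asymp n^\kappa$, and $\hat F(Y_{i1}),\hat F(Y_{i2})\in[1/4,3/4]$ for all $i\in\mathcal T$. By (F2) and $n^{2\kappa}h\to0$, w.h.p. the windows $[U_{i1}-h,U_{i1}+h]$, $i\in\mathcal T$, are disjoint and contain no $U_{i'2}$ with $i'\in\mathcal T$.

**Step 1: the ranks fluctuate.** Call a subject *ordinary* if its visits are at least $1/(2m)$ apart and its errors at visits $2,\dots,m$ are at most one in absolute value. W.h.p. there are at least $cn$ ordinary subjects, and none is in $\mathcal T$.

Condition on all times, covariates, labels and responses, except the first responses of ordinary subjects. The remaining $Z_{i1}$ are independent normal variables, with bounded means and variances bounded above and below. The corresponding $U_{i1}$ thus have densities between $c$ and $C$ on $[1/4,3/4]$.

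For each of them, reveal its window, or its value if it lies in no window. W.h.p. each window receives at least $cnh$ of them. The values $\hat F(Y_{i2})$, $i\in\mathcal T$, are now determined. The counts $nm\hat F(Y_{i1})$, $i\in\mathcal T$, are conditionally independent. Each is a constant plus at least $cnh$ independent Bernoulli variables with probabilities in $[c,1-c]$, so its largest atom is at most $C(nh)^{-1/2}$.

Fix $q$ on $[1/4,3/4]$ with $q'\ge c$, and at most $A_0$ vectors $b_k$. For a given $i\in\mathcal T$, the inequality

$$\min_k|\Delta_i(q\circ\hat F)-b_k^\top D_i|\le2\eta$$

allows at most $Cn\eta$ values of its count. The conditional probability that it holds for all $i\in\mathcal T$ is therefore at most

$$\{Cn\eta(nh)^{-1/2}\}^{|\mathcal T|}=(Cn^{-\kappa/2})^{|\mathcal T|}\le\exp(-n^\kappa).$$

**Step 2: every bounded fit misses a subject.** By (3.1), a bounded fit has $\check H=q\circ\hat F$ on the central range, where $q$ is the quantile function of a normal mixture. As in (F1), $q'\ge c$, and $q$ lies in a fixed $C^r$ ball for any given integer $r$.

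Such a ball has supremum-norm entropy $O(\eta^{-1/r})$ at radius $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The coefficients add $O(\log n)$. For $r>1/\kappa$ the total is $o(n^\kappa)$. A union bound over a net now shows that w.h.p. every bounded fit has a subject $i^*\in\mathcal T$ with

$$|\Delta_{i^*}\check H-\check\beta_k^\top D_{i^*}|>\eta\quad\text{for all }k.$$

Between the two visits of this subject, $\check g_k$ changes by at most $A_0n^{v+\kappa-1}\le\eta/2$. The fitted variance of the difference is at most $Cn^{\alpha(\kappa-1)}$. By Cauchy–Schwarz, the squared Mahalanobis residual of subject $i^*$ is at least $cn^{\alpha-1-6\kappa}$ in every fitted cluster.

**Step 3: adding a cluster.** Copy the cluster that gives subject $i^*$ its largest density, and multiply the variance of the copy by $1+\delta$. Give the copy weight $n^{-1/2}$, and multiply the old weights by $1-n^{-1/2}$.

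Subject $i^*$ gains at least $cn^{\alpha-1-6\kappa}-C\log n$ in log-likelihood. The other subjects together lose at most $2\sqrt n$. The penalty increases by at most $n\lambda_n\log(1+1/\varepsilon_n)=o(\sqrt n\log n)$. By the choice of $\kappa$, the net gain exceeds $n^{\alpha-1-\delta}$ for large $n$. ∎
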